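# A Short Proof of the Sequential Optimality Conditions for Nonlinear Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Fukuda, Haeser, Santos and Secchin proved that every local minimizer of a continuously differentiable symmetric cone program satisfies two sequential optimality conditions, AKKT and CAKKT, with no constraint qualification. We give a short proof of this theorem in which all the error bounds come from one subtraction of inequalities. The proof does not use the convergence of the external penalty method, the differentiability of the squared distance to the cone, or the continuity of eigenvalues. The same approach gives short proofs, for any symmetric cone, that CAKKT implies AKKT, and that feasible limit points of the safeguarded augmented Lagrangian method satisfy AKKT and, under a generalized Łojasiewicz inequality, CAKKT.

**Keywords** Symmetric cones · Sequential optimality conditions · Penalty functions · Augmented Lagrangian method

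## 1 Introduction

*Nonlinear symmetric cone programming* (NSCP) treats inequality, second-order cone and semidefinite constraints in a single model. A local minimizer of such a problem need not satisfy the *Karush–Kuhn–Tucker* (KKT) conditions, but it always satisfies them approximately along a sequence. For nonlinear programming, two versions of this statement are the *Approximate-KKT* (AKKT) condition [4] and the *Complementary-AKKT* (CAKKT) condition [7]. Semidefinite versions are studied in [1, 6].

Andreani, Fukuda, Haeser, Santos and Secchin [2] defined both conditions for NSCP. Their main result [2, Theorems 3.1 and 3.2] is that both hold at every local minimizer. Their proof applies the convergence theorem for the external penalty method, differentiates the squared distance to the cone, and follows the eigenvalues of the constraint along the resulting sequence. A second limiting argument then gives CAKKT.

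The simplest related argument that we know is the elementary proof of the conic multiplier rule by Haeser and Santos [12], adapted from [3]; see also [11, Theorem 2.4]. It does not address the Jordan algebraic forms of complementarity. It also needs the convergence of the penalized minimizers and the derivative of the squared distance.

In this paper, we prove the theorem of [2] in full generality without either step. Given a tolerance, we choose one penalty parameter for which the local minimizer nearly minimizes the penalty function. We then minimize with *twice* that parameter and a proximal term. Subtracting the two resulting inequalities bounds at once the distance to the minimizer and the errors in feasibility, stationarity and complementarity. The only facts about symmetric cones that this proof quotes are self-duality and the spectral theorem.

The individual devices are classical. Fixing the tolerance first and choosing the penalty parameter by compactness goes back to McShane [13]. Penalization with a slack variable is used by Rockafellar [16], and by Mehlitz [14] for asymptotic stationarity. Comparing two penalty parameters to control the penalty term is familiar from viscosity solutions [8, Sect. 3], and perturbing a function around a near-minimizer is Ekeland's idea [9]. Our contribution is to combine them into a direct proof of both conditions.

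We also shorten the proofs of the companion results [2, Theorems 3.3, 4.2, 5.2 and 5.3]. The last three are stated in [2] for second-order cones, and our proofs apply to all symmetric cones. We claim no priority for this generality: semidefinite, general conic and symmetric cone convergence theories are developed in [1], [3] and [5], respectively. Our step-by-step comparison of proofs is with [2] and [12].

Section 2 collects the algebraic facts. Section 3 proves the main theorem and derives the KKT conditions under Robinson's constraint qualification. Section 4 shows that CAKKT implies AKKT, Sect. 5 treats the augmented Lagrangian method, and Sect. 6 concludes.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of the space at hand. We write $JG(x)$ for the derivative of a map $G$ at $x$, and $JG(x)^*$ for its adjoint.

## 2 Symmetric Cones and Complementary Pairs

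Let $(\mathcal E,\circ)$ be a Euclidean Jordan algebra with rank $r$ and unit $e$. In particular, $\mathcal E$ is a finite-dimensional inner product space, and $\circ$ is a commutative bilinear product with
$$\langle u\circ v,w\rangle=\langle u,v\circ w\rangle .$$
By bilinearity, there is $\kappa>0$ such that $\|u\circ v\|\le\kappa\|u\|\|v\|$ for all $u,v$. Let $\mathcal K:=\{u\circ u\mid u\in\mathcal E\}$. Every symmetric cone has this form [10, Chap. III].

A *Jordan frame* is a list of nonzero elements $c_1,\dots,c_r$ with sum $e$ such that $c_i\circ c_i=c_i$ and $c_i\circ c_j=0$ for $i\ne j$. Its elements belong to $\mathcal K$. They are orthogonal, since $\langle c_i,c_j\rangle=\langle c_i\circ c_j,e\rangle$. We use the following textbook facts.

**Theorem 2.1** ([10, Theorems III.1.2 and III.2.1])

(i) *Each $u\in\mathcal E$ has a spectral decomposition $u=\sum_{i=1}^r\lambda_ic_i$, where $\lambda_i\in\mathbb R$ and $c_1,\dots,c_r$ is a Jordan frame.*

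(ii) *$\mathcal K=\{u\in\mathcal E\mid\langle u,v\rangle\ge0\text{ for all }v\in\mathcal K\}$. In particular, $\mathcal K$ is a closed convex cone.*

The coefficients in (i) are $\lambda_i=\langle u,c_i\rangle/\|c_i\|^2$, so they are nonnegative when $u\in\mathcal K$.

**Definition 2.1** A pair $(y,\sigma)$ is *complementary* if, for some Jordan frame,
$$y=\sum_{i=1}^r a_ic_i,\qquad \sigma=\sum_{i=1}^r b_ic_i,\qquad a_i,b_i\ge0,\quad a_ib_i=0\ \text{ for all } i.$$

Such a pair satisfies $y,\sigma\in\mathcal K$, $y\circ\sigma=0$ and $\langle y,\sigma\rangle=0$. It remains complementary if its members are exchanged or multiplied by positive numbers.

The next two lemmas are well known, and we include their proofs. The first is the spectral form of Moreau's decomposition [15].

**Lemma 2.1** *If $y$ is a point of $\mathcal K$ nearest to $u\in\mathcal E$, then $(y,y-u)$ is complementary.*

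*Proof* Separating the positive and negative coefficients in a spectral decomposition, write $u=p-q$ with $(p,q)$ complementary. Since $\langle p,q\rangle=0$, every $z\in\mathcal K$ satisfies
$$\|z-u\|^2-\|p-u\|^2=\|z-p\|^2+2\langle z,q\rangle\ge\|z-p\|^2. \tag{1}$$
Taking $z=y$ gives $y=p$, and so $y-u=q$. □

**Lemma 2.2** *The set of Jordan frames is compact.*

*Proof* If $c=c\circ c\ne0$, then $\|c\|\le\kappa\|c\|^2$ and $\|c\|^2=\langle c,e\rangle$. Hence $1/\kappa\le\|c\|\le\|e\|$. These bounds and the equations defining a frame are preserved under limits. □

## 3 Nonlinear Symmetric Cone Programming

Given continuously differentiable maps $F\colon\mathbb R^n\to\mathbb R$ and $G\colon\mathbb R^n\to\mathcal E$, consider the problem
$$\underset{x\in\mathbb R^n}{\text{Minimize}}\quad F(x),\qquad\text{subject to}\quad G(x)\in\mathcal K. \tag{NSCP}$$
The gradient in $x$ of its Lagrangian is
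$$\nabla\mathcal L(x,\sigma):=\nabla F(x)-JG(x)^*\sigma .$$
A feasible $x$ is a KKT point if $\nabla\mathcal L(x,\sigma)=0$ and $\langle G(x),\sigma\rangle=0$ for some $\sigma\in\mathcal K$.

### 3.1 The Optimality Conditions

**Definition 3.1** ([2, Definitions 3.3 and 3.4]) Let $x^*$ be feasible, and consider sequences such that
$$x^k\to x^*,\qquad\sigma^k\in\mathcal K,\qquad\nabla\mathcal L(x^k,\sigma^k)\to0. \tag{2}$$

(i) The point $x^*$ is an *AKKT point* if there are sequences satisfying (2) and spectral decompositions $G(x^*)=\sum_i a_ic_i$ and $\sigma^k=\sum_i b_i^kc_i^k$ such that, for each $i$,
$$c_i^k\to c_i,\qquad\text{and}\qquad a_i>0\ \Rightarrow\ b_i^k=0\ \text{ for all large }k. \tag{3}$$

(ii) The point $x^*$ is a *CAKKT point* if there are sequences satisfying (2) with $G(x^k)\circ\sigma^k\to0$.

We will verify both conditions by making $\sigma^k$ exactly complementary to a point close to $G(x^k)$.

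**Lemma 3.1** *Let $x^*$ be feasible and let (2) hold. Suppose that $(y^k,\sigma^k)$ is complementary for each $k$, and put $v^k:=y^k-G(x^k)$.*

(i) *If $v^k\to0$, then $x^*$ is an AKKT point.*

(ii) *If $\|v^k\|\|\sigma^k\|\to0$, then $x^*$ is a CAKKT point.*

*Proof* (i) Write $y^k=\sum_i a_i^kc_i^k$ and $\sigma^k=\sum_i b_i^kc_i^k$ as in Definition 2.1. By Lemma 2.2, along a subsequence the frames converge to a frame $c_1,\dots,c_r$. Since $y^k\to G(x^*)$, each $a_i^k=\langle y^k,c_i^k\rangle/\|c_i^k\|^2$ has a limit $a_i$, and $G(x^*)=\sum_i a_ic_i$. If $a_i>0$, then for large $k$ we have $a_i^k>0$ and hence $b_i^k=0$.

(ii) Since $y^k\circ\sigma^k=0$, we have $G(x^k)\circ\sigma^k=-v^k\circ\sigma^k\to0$. □

We can now prove the main theorem.

**Theorem 3.1** *Every local minimizer $x^*$ of* (NSCP) *is both an AKKT point and a CAKKT point.*

*Proof* We may assume that $F(x^*)=0$. Let $B$ be a closed ball with center $x^*$ and radius $\delta>0$ such that $F\ge0$ at all feasible points of $B$. Fix $\varepsilon\in(0,\delta)$.

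There is $\rho\ge1$ such that
$$F(x)+\rho\|y-G(x)\|^2\ge-\varepsilon^2\qquad\text{for all }(x,y)\in B\times\mathcal K. \tag{4}$$
Indeed, this needs checking only for $x$ in the compact set $S:=\{x\in B\mid F(x)\le-\varepsilon^2\}$. The compact set $G(S)$ does not meet the closed set $\mathcal K$. Thus, on $S\times\mathcal K$, the norm $\|y-G(x)\|$ is bounded away from zero while $F(x)$ is bounded, and any large $\rho$ works.

Now let $(x,y)$ minimize
$$\Phi(x,y):=F(x)+2\rho\|y-G(x)\|^2+\|x-x^*\|^2$$
over $B\times\mathcal K$, where $\Phi$ is continuous and has compact sublevel sets. Put $v:=y-G(x)$ and $\sigma:=4\rho v$. Subtracting (4) from $\Phi(x,y)\le\Phi(x^*,G(x^*))=0$ gives
$$\rho\|v\|^2+\|x-x^*\|^2\le\varepsilon^2. \tag{5}$$

Minimality in $y$ says that $y$ is a point of $\mathcal K$ nearest to $G(x)$, so $(y,\sigma)$ is complementary by Lemma 2.1. By (5), $x$ is interior to $B$, so minimality in $x$ gives $\nabla\mathcal L(x,\sigma)+2(x-x^*)=0$. Therefore (5) yields
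$$\|x-x^*\|\le\varepsilon,\qquad\|\nabla\mathcal L(x,\sigma)\|\le2\varepsilon,\qquad\|v\|\le\varepsilon,\qquad\|v\|\|\sigma\|\le4\varepsilon^2 .$$
Let $\varepsilon$ run through a sequence tending to zero and apply Lemma 3.1. □

This completes the proof of [2, Theorems 3.1 and 3.2]. The following steps of the earlier arguments are no longer needed.

- *Convergence of the penalty method.* It is quoted in [2, Lemma 3.2] and proved by a limit point argument in [12]. In [2], it is then used to show that the penalty term vanishes. Here, (4) and (5) replace both arguments, and no limit point of penalized minimizers is examined.
- *Differentiability of the squared distance to $\mathcal K$.* It underlies [2, Eq. (20)] and is proved in [12, Lemma 1]. Here, only a squared norm is differentiated, with $y$ fixed.
- *Eigenvalue analysis.* Continuity of eigenvalues is not invoked, and the termwise estimate in the proof of [2, Theorem 3.2] is replaced by the identity $G(x)\circ\sigma=-v\circ\sigma$.

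### 3.2 Relation to the KKT Conditions

A feasible point $x^*$ satisfies *Robinson's constraint qualification* if $G(x^*)+JG(x^*)d$ is interior to $\mathcal K$ for some $d\in\mathbb R^n$. The usual Slater-type bound on multipliers gives a direct proof of [2, Theorem 3.3].

**Theorem 3.2** *An AKKT or CAKKT point $x^*$ at which Robinson's constraint qualification holds is a KKT point.*

*Proof* In the notation of Definition 3.1, put $y^k:=\sum_i a_ic_i^k$ in the AKKT case and $y^k:=G(x^k)$ in the CAKKT case. In both cases, $y^k\to G(x^*)$ and $\langle y^k,\sigma^k\rangle=\langle y^k\circ\sigma^k,e\rangle\to0$.

The points $w^k:=y^k+JG(x^k)d$ converge to an interior point of $\mathcal K$. Hence, for some $\eta>0$ and all large $k$, the closed ball of radius $\eta$ around $w^k$ lies in $\mathcal K$. By self-duality,
$$\eta\|\sigma^k\|\le\langle w^k,\sigma^k\rangle=\langle y^k,\sigma^k\rangle+\langle d,JG(x^k)^*\sigma^k\rangle\to\langle d,\nabla F(x^*)\rangle .$$
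Thus $\{\sigma^k\}$ has a limit point $\sigma\in\mathcal K$. It satisfies $\nabla\mathcal L(x^*,\sigma)=0$ and $\langle G(x^*),\sigma\rangle=0$. □

## 4 The Relation Between the Two Conditions

That CAKKT implies AKKT is proved for second-order cones in [2, Theorem 4.2] and for the semidefinite cone in [1]. Lemma 3.1 allows one argument for all symmetric cones.

We need two further facts. First, if $h\circ h=h$, then the self-adjoint operator $T_hz:=h\circ z$ satisfies
$$2T_h^3-3T_h^2+T_h=0. \tag{6}$$
Equivalently, its eigenvalues belong to $\{0,\tfrac12,1\}$ [10, Proposition III.1.3]. In particular, $T_h$ is positive semidefinite.

Second, any $p,q\in\mathcal K$ with $\langle p,q\rangle=0$ form a complementary pair. Indeed, the computation (1) shows that $p$ is the point of $\mathcal K$ nearest to $p-q$, so Lemma 2.1 applies.

**Theorem 4.1** *Every CAKKT point $x^*$ of* (NSCP) *is an AKKT point.*

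*Proof* Take sequences as in Definition 3.1(ii) and spectral decompositions $\sigma^k=\sum_i b_i^kc_i^k$. By Lemma 2.2, we may assume that $c_i^k\to c_i$ for all $i$. Let $I:=\{i\mid\langle G(x^*),c_i\rangle=0\}$. Since
$$b_i^k\langle G(x^k),c_i^k\rangle=\langle G(x^k)\circ\sigma^k,c_i^k\rangle\to0,$$
we have $b_i^k\to0$ for $i\notin I$. Hence (2) also holds for $\tilde\sigma^k:=\sum_{i\in I}b_i^kc_i^k$.

The idempotents $h_k:=\sum_{i\in I}c_i^k$ converge to $h:=\sum_{i\in I}c_i$. Write $G(x^*)=z\circ z$. Then $\langle z,T_hz\rangle=\langle G(x^*),h\rangle=0$, and so $T_hz=0$. Define
$$z^k:=z-3T_{h_k}z+2T_{h_k}^2z,\qquad y^k:=z^k\circ z^k\in\mathcal K .$$
Then $z^k\to z$ and $y^k\to G(x^*)$. By (6), $T_{h_k}z^k=0$, which gives
$$\sum_{i\in I}\langle y^k,c_i^k\rangle=\langle z^k,T_{h_k}z^k\rangle=0 .$$
The terms of this sum are nonnegative, so they all vanish. Thus $\langle y^k,\tilde\sigma^k\rangle=0$, the pair $(y^k,\tilde\sigma^k)$ is complementary, and Lemma 3.1(i) applies. □

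## 5 The Augmented Lagrangian Method

Let $[u]_+$ be the projection of $u$ onto $\mathcal K$. As for any closed convex cone, this map is nonexpansive and positively homogeneous, and the gradient of $\|[u]_+\|^2$ is $2[u]_+$ (see [12, Lemma 1]). The gradient formula enters here because the algorithm and Assumption 1 below are stated in terms of the gradients of
$$L_\rho(x,\sigma):=F(x)+\frac{\|[\sigma-\rho G(x)]_+\|^2-\|\sigma\|^2}{2\rho},\qquad P(x):=\|[-G(x)]_+\|^2 .$$
These gradients are
$$\nabla_xL_\rho(x,\sigma)=\nabla\mathcal L\big(x,[\sigma-\rho G(x)]_+\big),\qquad\nabla P(x)=-2JG(x)^*[-G(x)]_+ .$$
For a product of second-order cones, the following method is [2, Algorithm 5.1].

**Algorithm 5.1** Fix $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, $\hat\sigma^1\in\mathcal K$ and nonnegative tolerances $\epsilon_k\to0$. For $k=1,2,\dots$, perform these steps.

*Step 1.* Compute $x^k$ with $\|\nabla_xL_{\rho_k}(x^k,\hat\sigma^k)\|\le\epsilon_k$.

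*Step 2.* Put $\sigma^k:=[\hat\sigma^k-\rho_kG(x^k)]_+$ and $v^k:=(\sigma^k-\hat\sigma^k)/\rho_k$.

*Step 3.* Put $\rho_{k+1}:=\rho_k$ if $k=1$ or $\|v^k\|\le\tau\|v^{k-1}\|$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

*Step 4.* Choose $\hat\sigma^{k+1}\in\mathcal K$, keeping the sequence $\{\hat\sigma^k\}$ bounded.

For CAKKT, we use the same generalized Łojasiewicz inequality as [2]. Its use to control the penalty term comes from [7].

**Assumption 1** For all $x$ near $x^*$, we have $P(x)\le\psi(x)\|\nabla P(x)\|$, where $\psi(x)\to0$ as $x\to x^*$.

The next theorem contains [2, Theorems 5.2 and 5.3]. Its proof rests on the observation that the vector $v^k$ monitored in Step 3 is exactly the residual of Lemma 3.1. No eigenvalue inequalities or case distinctions on the position of $G(x^*)$ are then required. A similar use of nonexpansiveness appears in [11, Theorem 2.5], following [3].

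**Theorem 5.1** *Every feasible limit point $x^*$ of the iterates of Algorithm 5.1 is an AKKT point. If Assumption 1 holds at $x^*$, then it is also a CAKKT point.*

*Proof* Take limits along a subsequence on which $x^k\to x^*$. Step 1 gives (2). Put $y^k:=G(x^k)+v^k$, so that
$$\rho_ky^k=\sigma^k-\big(\hat\sigma^k-\rho_kG(x^k)\big).$$
By Lemma 2.1, $(y^k,\sigma^k)$ is complementary. With $M:=\sup_k\|\hat\sigma^k\|$, Step 2 gives
$$\|v^k\|\|\sigma^k\|\le M\|v^k\|+\rho_k\|v^k\|^2 .$$
By Lemma 3.1, it suffices to prove that $v^k\to0$ and, under Assumption 1, that $\rho_k\|v^k\|^2\to0$.

If $\{\rho_k\}$ is bounded, then $\|v^k\|\le\tau\|v^{k-1}\|$ at all sufficiently late iterations, and both limits follow.

Otherwise, $\rho_k\to\infty$. Let $q^k:=[-G(x^k)]_+$, which tends to zero because $x^*$ is feasible. Nonexpansiveness gives $\|\sigma^k-\rho_kq^k\|\le M$, and hence
$$\|v^k\|\le\|q^k\|+2M/\rho_k\to0. \tag{7}$$
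Moreover, since $JG(x^k)^*\sigma^k\to\nabla F(x^*)$, the vectors
$$\rho_k\nabla P(x^k)=2JG(x^k)^*(\sigma^k-\rho_kq^k)-2JG(x^k)^*\sigma^k$$
are bounded. Under Assumption 1, it follows that
$$\rho_k\|q^k\|^2=\rho_kP(x^k)\le\psi(x^k)\|\rho_k\nabla P(x^k)\|\to0 .$$
By (7), $\rho_k\|v^k\|^2\le2\rho_k\|q^k\|^2+8M^2/\rho_k\to0$. □

## 6 Conclusions

The necessity of AKKT and CAKKT for continuously differentiable symmetric cone programs follows from the single estimate (5), obtained by doubling a penalty parameter. The algebraic structure serves only to turn a nearest point of the cone into a complementary pair, and such pairs into the two conditions. The same passage through complementary pairs shows that CAKKT implies AKKT. It also gives AKKT at feasible limit points of the safeguarded augmented Lagrangian method, and CAKKT under Assumption 1.
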